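# The Sign of the First Lyapunov Coefficient in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bifurcation analyses of the Edge of Stability (EoS) assume that the first Lyapunov coefficient $c_1$ of gradient descent is positive. Experiments support this for neural networks, but no explanation is known. We give one for fully connected networks of any fixed depth, with width $n$, smooth activation and squared loss on $N$ samples. Once $N\ge n^{1/2+\varepsilon}$, we prove that $c_1>0$ at every interpolating minimum near a Gaussian draw of the weights. This covers typical minima under the Gaussian prior, minima that gradient descent finds for low-complexity labels and, under a condition on the sharpest direction, noisy copies of networks with learned features. The exponent $1/2$ is optimal: a softplus network has $c_1<0$ until $N$ passes an explicit multiple of $\sqrt n$. Positivity is therefore an effect of sample size, and the infinite-width limit at fixed data can predict the wrong sign.

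## 1. Introduction

Gradient descent on neural networks often runs with the sharpness $\lambda$ close to $2/\eta$, where $\eta$ is the learning rate (Cohen et al., 2021). At this threshold a minimum undergoes a flip bifurcation. If the first Lyapunov coefficient $c_1$ is positive, oscillations normal to the manifold of minimizers saturate at a small amplitude. If it is negative, the nonlinearity amplifies them.

Gan (2026b) builds a framework for EoS training on the hypothesis $c_1>0$, and leaves open why neural networks should satisfy it. The coefficient is a difference of third- and fourth-order terms with no evident sign. To our knowledge, its sign has been established only in low-dimensional models and at special minima of linear networks.

We answer the question for deep nonlinear networks with Gaussian randomness in their weights. For the squared loss, the two main terms in $c_1$ are as follows. One has size about $1/n$, and its sign depends on the activation. The other is the squared gradient of the sharpness with respect to the training outputs. We show that this gradient has norm about $N/n$ near the transition, so the second term wins once $N\gg\sqrt n$.

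We prove the following.

- **Positivity.** For any fixed depth, all standard smooth activations and every polynomial sample size $N\ge n^{1/2+\varepsilon}$, we have $c_1>0$ throughout a ball around Gaussian weights (Theorem 4.6). For deep tanh networks, the inputs need only be separated unit vectors.
- **Trained minima.** For low-complexity labels and $n^{1/2+\varepsilon}\le N\le n^{1-\varepsilon}$, the minimum reached by gradient descent satisfies all the local hypotheses of the framework (Corollary 4.8).
- **A phase transition.** For one hidden layer and orthonormal inputs we compute $c_1$ to leading order. For softplus it changes sign at an explicit value of $N/\sqrt n$ (Theorem 5.1).

## 2. Related Work

**The sign of the coefficient.** Chen and Bruna (2023) introduced the scalar criterion, and Mulayoff and Stich (2026) its multivariate form. Gan (2026a) verifies the scalar criterion, called product-stability, for losses including cross entropy. That paper also measures a positive value in a tanh network of width 200 trained on 5,000 images. Gan (2026b) computes $c_1$ for losses $\ell(xy)$.

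The closest theorems concern linear networks. Litman (2026) proves supercriticality at balanced minima of two-layer linear networks. MacDonald et al. (2025) and MacDonald and Vidal (2026) assume a positivity condition of this type, and verify it for deep scalar factorization and at flat minima of deep matrix factorization.

**Wide networks.** We use the tangent kernel of Jacot et al. (2018). The orders of magnitude of its corrections are known (Dyer and Gur-Ari, 2020; Huang and Yau, 2020; Liu et al., 2020). We rederive the versions we need by an induction modeled on tensor programs (Yang, 2019; Golikov and Yang, 2022). Our conditioning estimates follow the Hermite and matrix Chernoff method of Oymak and Soltanolkotabi (2020) and Nguyen et al. (2021). The new ingredient is a *lower* bound on a finite-width correction along the small eigendirections of the kernel.

## 3. Bifurcation Theory for Least Squares

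Let $\theta_*$ minimize a smooth loss $\mathcal L$, with Hessian $H$, top eigenvalue $\lambda>0$ and unit top eigenvector $v$. Set $\eta=2/\lambda$ and $T=\nabla^3\mathcal L[v]^2$. As in Gan (2026b), define

$$c_1=\frac\eta2\,T^\top H^\dagger T-\frac\eta6\,\nabla^4\mathcal L[v]^4. \tag{1}$$

When $\lambda$ is simple, this is the flip coefficient of gradient descent restricted to $\theta_*+\operatorname{range}H$. If $c_1>0$, that system has a stable period-2 orbit for learning rates slightly above $2/\lambda$ (Kuznetsov, 1998).

The main theorem of Gan (2026b) assumes a simple top eigenvalue, the Morse–Bott property, $c_1>0$ (*Condition 1*), and that $T$ has a nonzero tangent component (*Condition 2*). We will verify these hypotheses. Our proofs do not use that theorem.

Now let $\mathcal L=\frac1{2N}\sum_{\alpha=1}^N(f_\alpha(\theta)-y_\alpha)^2$, and call $\theta_*$ *interpolating* if $\mathcal L(\theta_*)=0$. Write

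$$F=N^{-1/2}(f_\alpha)_\alpha,\qquad J=DF,\qquad K=JJ^\top .$$

At such a point $u=Jv/\sqrt\lambda$ is a unit top eigenvector of $K$. With $u$ held fixed, put $g=\langle u,F\rangle$ and

$$w=\nabla^2g\,\nabla g,\qquad R=Jw,\qquad a=K^\dagger R,\qquad \chi=D^2F[v]^2,\qquad Q=\nabla^3g[\nabla g]^3 .$$

**Proposition 3.1.** *At an interpolating minimum, $T=J^\top\chi+2w$ and*

$$\frac{c_1}{2\eta}=\|a\|^2+\langle a,\chi\rangle-\frac14\|\chi_\perp\|^2-\frac{Q}{3\lambda}, \tag{2}$$

*where $\chi_\perp$ is the component of $\chi$ orthogonal to $\operatorname{range}J$.*

If $\lambda$ is simple, then $\nabla\lambda_{\max}(K)=2w$. A small move in the row space of $J$, such as a gradient step, therefore changes this eigenvalue by $2\langle a,\Delta F\rangle$ to first order. So $a$ measures the sharpening per unit change of the outputs.

The labels do not appear in (2). Our statements about interpolating minima will thus hold for all label vectors simultaneously.

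## 4. Application to Deep Networks

Consider a network with $L\ge1$ hidden layers of width $n$:

$$z^1_\alpha=W^1x_\alpha+b^1,\qquad z^{l+1}_\alpha=n^{-1/2}W^{l+1}\sigma(z^l_\alpha)+b^{l+1},\qquad f_\alpha=n^{-1/2}\langle\beta,\sigma(z^L_\alpha)\rangle .$$

The parameter $\theta$ collects all $W^l$, $b^l$ and $\beta$. Define the Gram matrices

$$G^l_{\alpha\gamma}=\tfrac1n\langle\sigma(z^l_\alpha),\sigma(z^l_\gamma)\rangle,\qquad \Sigma^1_{\alpha\gamma}=1+\langle x_\alpha,x_\gamma\rangle,\qquad \Sigma^{l+1}_{\alpha\gamma}=1+G^l_{\alpha\gamma}.$$

We let $n\to\infty$. The data, the input dimension and the mean $\bar\theta$ below may depend on $n$.

**Assumption 4.1.** The quantities $L$, $\sigma$, $\tau>0$ and $C_0$ are fixed.

- **Activation.** $\sigma$ is smooth, and each derivative of order at least one is bounded. Also $\sigma''\ne0$ almost everywhere, and $\sigma'(t)\to0$ as $t\to-\infty$.
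- **Weights.** $\theta_0\sim\mathcal N(\bar\theta,\tau^2I)$. The entries of $\bar\beta$, $\bar b^l$ and $\bar W^1x_\alpha$ are at most $C_0$ in absolute value, and $|\bar W^l_{ij}|\le C_0/\sqrt n$ for $l\ge2$.
- **Data.** $\|x_\alpha\|=1$, $2\le N\le n^{C_0}$ and $\kappa\ge n^{-o(1)}$. Here $\kappa=\lambda_{\min}(\mathbb E\,G^1(\theta_0))$ if $L\ge2$, and $\kappa=\lambda_{\min}(\Sigma^1)$ if $L=1$.

The activation condition holds for tanh, sigmoid, erf, softplus, GELU and SiLU.

The *standard setting* is $\bar\theta=0$ and $\tau=1$, with $\langle x_\alpha,x_\gamma\rangle\ge-1/2$ if $L=1$. A nonzero $\bar\theta$ models learned features at the mean-field scale, since it can move every preactivation and the kernel by order one. The noise level $\tau$ may be any small constant. Rescaling the output leaves $c_1$ unchanged, so the mean-field normalization $f/\sqrt n$ is included.

The data condition is mild.

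**Lemma 4.2.** *Let $L\ge2$ and fix $c_0>0$.*

1. *If $|\langle x_\alpha,x_\gamma\rangle|\le N^{-c_0}$ for $\alpha\ne\gamma$, then $\kappa\ge c>0$.*
2. *If $\|x_\alpha-x_\gamma\|\ge c_0$ for $\alpha\ne\gamma$, and $\sigma$ is tanh, sigmoid, softplus or SiLU, then $\kappa\ge e^{-C\sqrt{\log N}}$.*

From now on Assumption 4.1 is in force, $\varepsilon>0$ is fixed, and $\mathcal B$ is a ball around $\theta_0$ of any deterministic radius $B=n^{o(1)}$. *With high probability* (w.h.p.) means with probability at least $1-n^{-D}$, for every fixed $D$ and all large $n$.

### 4.1 Simple Case

Suppose first that there are fewer samples than neurons. If the scalar loss is strictly product-stable, the network inherits its sign.

**Proposition 4.3.** *In the standard setting, let $N\le n^{1-\varepsilon}$ and $\mathcal L=\frac1N\sum_\alpha\ell_\alpha(f_\alpha)$. Consider minima $\theta_*\in\mathcal B$ at which $\ell_\alpha'=0$ and $\ell''_\alpha$, $1/\ell''_\alpha$, $\ell^{(3)}_\alpha$, $\ell^{(4)}_\alpha$ are bounded by a fixed constant. W.h.p. all of them satisfy*

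$$c_1=\frac{\eta}{6N}\sum_\alpha\langle\nabla f_\alpha,v\rangle^4\;\frac{3(\ell^{(3)}_\alpha)^2-\ell''_\alpha\ell^{(4)}_\alpha}{\ell''_\alpha}+o(1),\qquad \frac\eta N\sum_\alpha\langle\nabla f_\alpha,v\rangle^4\ge c>0 .$$

This gives $c_1>0$ for cross entropy with soft labels bounded away from $0$ and $1$. For the squared loss the leading term vanishes, and the network decides the sign. We consider the squared loss from here on.

**Proposition 4.4.** *In the standard setting, let $N\le n^{1-\varepsilon}$. W.h.p. every interpolating $\theta_*\in\mathcal B$ has a simple top eigenvalue, is Morse–Bott and satisfies Condition 2. Moreover $\|a\|\le Nn^{-1+o(1)}$ and*

$$\frac{c_1}{2\eta}=\|a\|^2-\frac{q(u)+o(1)}{3\lambda n},$$

*where $q$ is the deterministic quartic form $q(u)=n\,\mathbb E\,Q$, computed at $\theta_0$ with $u$ fixed.*

For $N\le n^{1/2-\varepsilon}$ the term $\|a\|^2$ is negligible. Section 5 shows that $q(u)$ can have either sign.

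### 4.2 General Case

We now allow every polynomial sample size and every admissible mean $\bar\theta$. Let $v^{(L)}$ be the block of $v$ that belongs to $(W^L,b^L)$. Then $\lambda\|v^{(L)}\|^2$ is the contribution of the last hidden layer to the sharpness.

**Lemma 4.5.** *Fix $\mu>0$ and $\varepsilon\le1/4$. Let $N\ge n^{1/2+\varepsilon}$ and $m=\min(N,\lceil n^{3/4}\rceil)$. W.h.p., for every interpolating $\theta_*\in\mathcal B$ and every unit top eigenvector with $\lambda\|v^{(L)}\|^2\ge\mu$,*

$$\|a\|\ge m\,n^{-1-\varepsilon/4-o(1)} .$$

The idea is as follows. The kernel has bounded trace, so all but $k$ of its eigenvalues are $O(1/k)$. The vector $R=Ka$ contains a random part of norm about $1/n$ that is spread over about $m$ directions. If $k\ll m$, most of this part should lie where $K$ is small, which forces $\|a\|\gtrsim k/n$.

The difficulty is that $K$ and $R$ depend on the same weights. We separate them by degree: $K$ is quadratic in the readout $\beta$, whereas $R$ is cubic. A test vector built from third Hermite polynomials of $\beta$ correlates with $R$ and is uncorrelated with $K$.

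**Theorem 4.6.** *Fix $\mu>0$ and let $N\ge n^{1/2+\varepsilon}$. W.h.p., for every interpolating $\theta_*\in\mathcal B$ and every unit top eigenvector with $\lambda\|v^{(L)}\|^2\ge\mu$,*

$$c_1(\theta_*)\ \ge\ n^{-\varepsilon}\min\left(\frac{N^2}{n^2},\ \frac1{\sqrt n}\right)>0 .$$

*In the standard setting, w.h.p. the top eigenvalue is simple and the condition on $v^{(L)}$ holds automatically for a constant $\mu>0$. The bound then holds at every interpolating minimum in $\mathcal B$.*

Together with Proposition 4.4, this gives the exact order $c_1=N^2n^{-2+o(1)}$ in the standard setting for $n^{1/2+\varepsilon}\le N\le n^{3/4}$.

**Corollary 4.7 (Typical minima).** *In the standard setting, let $N\ge n^{1/2+\varepsilon}$. Generate the labels by a teacher drawn from $\mathcal N(0,I)$, and draw $\theta_*$ from $\mathcal N(0,I)$ conditioned on fitting them. Then $c_1(\theta_*)>0$ w.h.p.*

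Here $N$ may be far larger than the width.

**Corollary 4.8 (Trained minima).** *In the standard setting, let $n^{1/2+\varepsilon}\le N\le n^{1-\varepsilon}$ and $1\le B_0=n^{o(1)}$. W.h.p. the following holds for all labels with $y^\top(NK(\theta_0))^{-1}y\le B_0^2$ and all step sizes $0<\eta_0\le(2-\varepsilon)/\lambda_{\max}(K(\theta_0))$. Gradient descent from $\theta_0$ on the centered predictor $f(\theta)-f(\theta_0)$ converges to an interpolating minimum. This minimum is Morse–Bott, has a simple top eigenvalue, and satisfies Conditions 1 and 2.*

The centering follows Chizat et al. (2019), and the measure of label complexity follows Arora et al. (2019).

## 5. Illustrative Example

Take the standard setting with $L=1$ and orthonormal inputs. Let $b,\omega,\beta$ be independent standard normal scalars, and let $\bar\sigma(b)=\mathbb E_\omega\,\sigma(b+\omega)$. Evaluate $\sigma$ at $b+\omega$ and $\bar\sigma$ at $b$, and set

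$$k_0=\mathbb E[\bar\sigma^2+\bar\sigma'^2],\qquad k_1=\mathbb E[\sigma^2+2\sigma'^2]-k_0,\qquad q_0=\mathbb E[\bar\sigma\bar\sigma''\bar\sigma'^2+\bar\sigma'''\bar\sigma'^3],$$

$$k_2=\mathbb E\operatorname{Var}\big[\beta\bar\sigma'^2\sigma+\beta\bar\sigma'(\bar\sigma+\beta^2\bar\sigma'')\sigma'\ \big|\ \beta,b\big].$$

**Theorem 5.1.** *The constants $k_0,k_1,k_2$ are positive. If $N\to\infty$ and $N\le n^{1-\varepsilon}$, then w.h.p. every interpolating $\theta_*\in\mathcal B$ satisfies*

$$\frac{c_1}{2\eta}=\Big(\frac{k_2}{k_1^2}+o(1)\Big)\frac{N^2}{n^2}-\Big(\frac{q_0}{k_0}+o(1)\Big)\frac1n .$$

*For tanh, $q_0<0$, so $c_1>0$ throughout this range. For softplus, $q_0>0$. In that case, with $t_*=k_1\sqrt{q_0/(k_0k_2)}$, we have $c_1<0$ if $\limsup N/\sqrt n<t_*$, and $c_1>0$ if $\liminf N/\sqrt n>t_*$.*

The exponent in Theorem 4.6 therefore cannot be lowered. Widening this softplus network turns a supercritical bifurcation into a subcritical one.

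## 6. Conclusion

With many samples, the tangent kernel has many small eigenvalues, and the gradient of the sharpness does not avoid the corresponding directions. This makes the first Lyapunov coefficient positive once $N\gg\sqrt n$, for every depth and activation that we consider.

Our results concern minima within distance $n^{o(1)}$ of a Gaussian draw whose mean is independent of the noise. They do not cover the endpoint of a long feature-learning run on arbitrary labels. Vector outputs and ReLU activations are also untreated, and we have exhibited the negative phase only for one hidden layer.

## A. Proofs

### A.1 Preliminaries

Positive constants $c,C$ depend only on the fixed quantities. We write $\operatorname{avg}$ for an average over indices, $\hat u=\sqrt N\,u$, and $A^{\circ j}$ for an entrywise power. Expectations of functions of $\theta$ are taken at $\theta_0$, and $\bar K=\mathbb EK$.

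For deterministic $Y$, write $X\prec Y$ if, for all fixed $p$ and $\delta>0$,

$$\Big\|\sup_{\theta\in\mathcal B}\|X(\theta)\|\Big\|_{L^p}\le n^\delta Y$$

for large $n$, uniformly in the indices on which $X$ depends. Such bounds are preserved under products, averages and maxima over polynomially many indices. By Markov's inequality they hold w.h.p. with a loss $n^{o(1)}$.

We use three standard facts.

**(P)** For smooth vector-valued $\Phi$ and $p\ge2$, $\mathbb E\|\Phi-\mathbb E\Phi\|^p\le C_p\,\mathbb E\|D\Phi\|_F^p$ (Pisier, 1986). With the mean value inequality on $\mathcal B$, this shows that $\|D\Phi\|_F\prec Y$ implies $\Phi-\mathbb E\Phi\prec Y$.

**(D)** Let $\omega$ be a standard Gaussian vector, let $U$ and $\phi$ be bounded with bounded derivatives, and put $\partial^*U=\langle U,\omega\rangle-\operatorname{div}U$. Then $\mathbb E[\phi\,\partial^*U]=\mathbb E\langle\nabla\phi,U\rangle$ and $\mathbb E(\partial^*U)^2\le\mathbb E\|U\|^2+\mathbb E\|DU\|_F^2$ (Nualart, 2006, §1.3).

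**(C)** Let $A$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\rho$, with $\mathbb EA\succeq sI$. For $\delta\in(0,1)$, we have $(1-\delta)\mathbb EA\preceq A\preceq(1+\delta)\mathbb EA$ with probability at least $1-2re^{-\delta^2s/(3\rho)}$ (Tropp, 2012).

### A.2 Proof of Proposition 3.1

At zero residual we have $H=J^\top J$ and $\nabla g=\sqrt\lambda\,v$. The product rule gives

$$T=J^\top\chi+2\sqrt\lambda\,\nabla^2g\,v=J^\top\chi+2w,\qquad \nabla^4\mathcal L[v]^4=3\|\chi\|^2+4Q/\lambda .$$

Also $T^\top H^\dagger T=\|K^\dagger JT\|^2=\|\chi-\chi_\perp+2a\|^2$. Substituting in (1) and using $a\perp\chi_\perp$ gives (2). ∎

### A.3 Width estimates

Call an $\mathbb R^n$-valued function of $\theta$ a *regular vector* if it is built in a bounded number of steps from $W^1x_\alpha$, $b^l$, $\beta$ and deterministic vectors with bounded entries. The allowed steps are:

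1. applying, coordinatewise to several vectors, a fixed smooth function whose derivatives of all orders are polynomially bounded;
2. replacing $V$ by $(\operatorname{avg}_iV_i)\mathbf 1$;
3. multiplying by $n^{-1/2}W^l$ or its transpose, for $l\ge2$.

A *regular scalar* is $\operatorname{avg}_iV_i$ for a regular vector $V$.

**Lemma A.1.** *Every regular scalar $S$ satisfies $S\prec1$, $\nabla S\prec n^{-1/2}$ and $S-\mathbb ES\prec n^{-1/2}$. If $S,S'$ are regular scalars, so is $n\langle\nabla S,\nabla S'\rangle$. The following are regular scalars:*

$$n^{-1/2}f_\alpha,\quad \Sigma^l_{\alpha\gamma},\quad \langle\nabla f_\alpha,\nabla f_\gamma\rangle,\quad n^{1/2}\nabla^2f_\alpha[\nabla f_\gamma][\nabla f_\nu],\quad n\nabla^3f_\alpha[\nabla f_\gamma][\nabla f_\nu][\nabla f_\iota].$$

*Finally, $\|\nabla^2f_\alpha\|_{\rm op}\prec n^{-1/2}$.*

*Proof.* We show by induction that a regular vector satisfies three bounds:

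- $\|V\|_\infty\prec1$;
- $\|DV\|_{\rm op}\prec1$;
- the derivative of $V$ in any one row or column of any $W^l$, $l\ge2$, has Frobenius norm $\prec1$.

These hold for the initial vectors, and steps 1 and 2 preserve them.

Let $V'=n^{-1/2}W^lV$; the transpose is symmetric. Its derivative in a direction $\Delta$ is

$$n^{-1/2}W^lDV[\Delta]+n^{-1/2}\Delta^lV .$$

The first term inherits both derivative bounds, since $\|W^l\|_{\rm op}\prec\sqrt n$. The second has operator norm $\|V\|/\sqrt n$. Its Frobenius norm is $\|V\|/\sqrt n$ on a row and $|V_j|$ on column $j$. Hence both derivative bounds hold, and (P) gives $V'_i-\mathbb EV_i'\prec1$. Gaussian integration by parts gives

$$\mathbb EV'_i=n^{-1/2}\sum_j\bar W^l_{ij}\,\mathbb EV_j+\tau^2n^{-1/2}\sum_j\mathbb E\frac{\partial V_j}{\partial W^l_{ij}}\prec1,$$

where we used the row bound and $|\operatorname{tr}A|\le\sqrt n\|A\|_F$. This closes the induction. The bounds on $S$ follow.

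Call a parameter direction a *regular field* if its blocks are regular vectors for $b^l$ and $\beta$, finite sums of $Vx_\alpha^\top$ for $W^1$, and finite sums of $n^{-1/2}VV'^\top$ for the other $W^l$, with $V,V'$ regular. Induction over the construction of $V$ gives two closure properties.

- If $U$ is regular, then $DV^\top U$ is a regular field. Indeed, step 3 contributes the block $n^{-1/2}UV^\top$ and passes $n^{-1/2}W^{l\top}U$ back to $V$.
- If $\mathcal X$ is a regular field, then $DV[\mathcal X]$ is a regular vector. Indeed, a block $n^{-1/2}V_1V_2^\top$ contributes $V_1\operatorname{avg}_i(V_{2,i}V_i)$ at step 3.

Thus $n\nabla S$ is a regular field, and the derivative of one regular field along another is a regular field. By the product rule and induction on $j$, $\nabla^jS[\mathcal X_1]\cdots[\mathcal X_j]$ is a regular scalar for all regular fields $\mathcal X_1,\dots,\mathcal X_j$.

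Apply this to $S=n^{-1/2}f_\alpha$ and the fields $\sqrt n\,\nabla f_\gamma$ to obtain the list. The Hessian bound follows because every regular field has $\|D\mathcal X\|_{\rm op}\prec1$. ∎

The variables $\|W^l\|_{\rm op}/\sqrt n$ for $l\ge2$, $\|\beta\|/\sqrt n$ and $\|z^l_\alpha\|/\sqrt n$ have bounded moments at $\theta_0$. By the chain rule, so do $\|Dz^l_\alpha\|_{\rm op}$ and $\|\nabla f_\alpha\|$. Lemma A.1 then shows that w.h.p. all entries of $NK$ and $\Sigma^l$ are at most $C$ in absolute value on $\mathcal B$.

Define an $N\times N^2$ matrix by $\mathbf R_{\alpha,(\gamma\nu)}=N^{-3/2}\nabla^2f_\gamma[\nabla f_\nu][\nabla f_\alpha]$. Then $R=\mathbf R(u\otimes u)$. The vector $\lambda\chi$ is another contraction of the same tensor with $u\otimes u$, so $\lambda\|\chi\|\le\|\mathbf R\|_F$. Lemma A.1 gives

$$\begin{gathered}\|J-J(\theta_0)\|_F,\ \ \|K-\bar K\|_F,\ \ \|\mathbf R\|_F\prec n^{-1/2},\qquad \|\mathbf R-\mathbb E\mathbf R\|_F\prec n^{-1},\\ \sup_{\|u\|=1}|Q|\prec n^{-1},\qquad \sup_{\|u\|=1}|Q-\mathbb EQ|\prec n^{-3/2}.\end{gathered}\tag{3}$$

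The next lemma shows that inner products of fluctuations concentrate once a few deterministic directions are removed.

**Lemma A.2.** *Let $X$ be a matrix with $N$ rows, made of a bounded number of blocks of columns. Suppose that each block, of size $N\times M$ say, either has entries $\sqrt{n/(NM)}\,(S-\mathbb ES)$ with $S$ regular, or is deterministic with Frobenius norm $\prec1$. Then $\|X\|_F\prec1$. Moreover, there is a deterministic $\bar\Gamma\succeq0$ with $\operatorname{tr}\bar\Gamma\prec1$ such that, for every deterministic orthogonal projection $P$,*

$$\|X^\top PX-\mathbb E X^\top PX\|_F\prec\|P\bar\Gamma P\|_{\rm op}^{1/2}+n^{-1/4}.$$

*Proof.* The first claim follows from Lemma A.1. Let $\Gamma=\sum_jDX_j\,DX_j^\top$, summed over the columns $X_j$, and let $\bar\Gamma=\mathbb E\Gamma$. Each entry of $N\Gamma$ is a bounded sum of averages of regular scalars $n\langle\nabla S,\nabla S'\rangle$. Hence $\operatorname{tr}\bar\Gamma\prec1$ and $\|\Gamma-\bar\Gamma\|_F\prec n^{-1/2}$. It follows that

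$$\|D(X^\top PX)\|_F^2\le4\operatorname{tr}(X^\top P\Gamma PX)\prec\|P\bar\Gamma P\|_{\rm op}+n^{-1/2}.$$

Now apply (P). ∎

### A.4 Proof of Lemma 4.2, and conditioning

Let $z$ be a Gaussian vector with correlation matrix $A$. Let $\phi_{\alpha j}$ be the normalized Hermite coefficients of $\sigma(z_\alpha)$, and put $D_j=\operatorname{diag}(\phi_{\alpha j})_\alpha$. Then $\mathbb E\,\sigma(z)\sigma(z)^\top=\sum_jD_jA^{\circ j}D_j$. For every $r$ this gives

$$\lambda_{\min}\big(\mathbb E\,\sigma(z)\sigma(z)^\top\big)\ge\inf_{j\ge r}\lambda_{\min}(A^{\circ j})\cdot\min_\alpha\sum_{j\ge r}\phi_{\alpha j}^2. \tag{4}$$

Since $\sigma$ is not a polynomial, the last factor is positive. For fixed $r$ it is at least $c$, by compactness, when the means are bounded and the variances lie in a compact subset of $(0,\infty)$.

*Part 1.* For each neuron, condition on its bias, which is bounded by $C$ with probability at least $1/2$. Then $A_{\alpha\gamma}=\langle x_\alpha,x_\gamma\rangle$. Gershgorin's theorem gives $A^{\circ j}\succeq I/2$ for $j\ge2/c_0$. Apply (4).

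*Part 2.* Without conditioning, $A_{\alpha\gamma}=1-\|x_\alpha-x_\gamma\|^2/4$. So $A^{\circ j}\succeq I/2$ for $j\ge r=\lceil C\log N\rceil$. It remains to bound the Hermite tail of $\phi(t)=\sigma(\bar z+\sqrt2\tau t)$ for $|\bar z|\le2C_0$. The link between such tails and complex singularities goes back to Hille (1940).

For each listed activation, $\phi'$ is meromorphic and has a unique lowest pole in the upper half-plane, at a fixed height $h$. Shifting the contour past this pole gives, for standard normal $\omega$ and $s\ge C$,

$$|\mathbb E\,\phi'(\omega)e^{is\omega}|\ge ce^{-hs}.$$

The expectation equals $\sum_j i^j\sqrt{(j+1)\pi_j}\,\phi_{j+1}$, where $\pi_j$ are the Poisson weights of mean $s^2$. Take $s^2=2r$. By Cauchy–Schwarz, the terms with $j<r$ contribute at most $Ce^{-cr}$, and the others at most $\big((2r+1)\sum_{j\ge r}\phi_j^2\big)^{1/2}$. The tail is therefore at least $e^{-C\sqrt r}$. ∎

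**Lemma A.3.** *For every deterministic set $\mathcal I$ of at most $n^{1-\varepsilon}$ samples, w.h.p. the principal submatrices of $\Sigma^L$ and $G^L$ on $\mathcal I$ are $\succeq c\kappa I$ at $\theta_0$.*

*Proof.* We induct over layers. Given the earlier layers, $G^l$ is an average of $n$ independent matrices $\sigma(z)\sigma(z)^\top$, where $z$ is Gaussian with covariance $\tau^2\Sigma^l$. W.h.p. its means are bounded and its variances lie in $[\tau^2,C]$.

If $\Sigma^l_{\mathcal I}\succeq c\kappa I$, the conditional mean of $G^l_{\mathcal I}$ is $\succeq c'\kappa I$. This follows from (4) with $r=1$ and Schur's inequality $\lambda_{\min}(A^{\circ j})\ge\lambda_{\min}(A)$. For $l=1$ and $L\ge2$, the bound on the mean is the definition of $\kappa$.

Discard the summands with $\|z\|_\infty>\log n$, which changes the mean by less than any power of $n$. The remaining summands have norm at most $C|\mathcal I|\log^2n/n$. So (C) gives $G^l_{\mathcal I}\succeq c''\kappa I$ w.h.p., and $\Sigma^{l+1}\succeq G^l$ continues the induction. ∎

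Since $K\succeq G^L/N$, Lemma A.3 and (3) show that w.h.p.

$$K\succeq\frac{c\kappa}{N}I\quad\text{on }\mathcal B,\qquad\text{if }N\le n^{1-\varepsilon}. \tag{5}$$

### A.5 Proofs of Propositions 4.3 and 4.4

Write $z_{i\alpha}=(z^L_\alpha)_i$. The part of $K$ due to $(W^L,b^L)$ is

$$K^{(L)}_{\alpha\gamma}=\frac1N\,\Sigma^L_{\alpha\gamma}\operatorname{avg}_i\beta_i^2\sigma'(z_{i\alpha})\sigma'(z_{i\gamma}).$$

The entries of $NK^{(L)}$ are regular scalars, and $\lambda\|v^{(L)}\|^2=u^\top K^{(L)}u$.

Let $\Theta^i_{\alpha\gamma}=\langle\nabla z_{i\alpha},\nabla z_{i\gamma}\rangle$ and $\bar\Theta^i=\mathbb E\Theta^i$. Then $\Theta^i\succeq\Sigma^L\succeq\mathbf 1\mathbf 1^\top$, and $\bar\Theta^i$ has bounded entries. For $L\ge2$, the function $z_{i\alpha}-b_i^L$ is a network with $L-1$ hidden layers whose readout is row $i$ of $W^L$. Lemma A.1 applied to it gives

$$\Theta^i_{\alpha\gamma}-\bar\Theta^i_{\alpha\gamma}\prec n^{-1/2},\qquad \nabla^2z_{i\gamma}[\nabla z_{i\nu}][\nabla z_{i\alpha}]\prec n^{-1/2}. \tag{6}$$

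For $L=1$ both quantities vanish.

**Lemma A.4.** *In the standard setting, w.h.p. on all of $\mathcal B$, the top eigenvalue of $K$ is simple and $\lambda\ge u^\top K^{(L)}u\ge c$.*

*Proof.* Integrating out $\beta$ gives

$$N\bar K_{\alpha\gamma}=\mathbb E\big[\sigma(z_{1\alpha})\sigma(z_{1\gamma})+\Theta^1_{\alpha\gamma}\sigma'(z_{1\alpha})\sigma'(z_{1\gamma})\big].$$

Use Lemma A.1, (6) and induction on depth. Up to a uniform $o(1)$, the entries of $\Sigma^l$, $\Theta^1$, $NK$ and $NK^{(L)}$ equal deterministic values, obtained by taking the preactivations to be centered Gaussians with the deterministic covariance $\Sigma^l$.

A pair of such Gaussians has equal variances. If its correlation is $\rho\ge0$, then $\mathbb E\,\phi(z)\phi(z')=\sum_j\phi_j^2\rho^j\ge0$. Since $\Sigma^1$ has nonnegative entries, all these deterministic values are nonnegative. Those of $\Sigma^L$ and $\Theta^1$ are at least $1/2$. In the last layer, therefore, $\rho\ge c$ and $\mathbb E\,\sigma'(z)\sigma'(z')\ge c$.

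So all entries of $NK$ and $NK^{(L)}$ lie in $[c,C]$. By Perron–Frobenius, $\lambda$ is simple and $u$ may be taken positive. The equation $\lambda u=Ku$ shows that its entries are comparable, so $\hat u_\alpha\ge c$. The claim follows. ∎

In the standard setting, $F$ and $\mathbf R$ are odd in $\beta$ and hence have mean zero. Thus

$$F\prec1,\qquad \|\mathbf R\|_F\prec n^{-1},\qquad \nabla^2f_\alpha[\nabla f_\gamma][\nabla f_\nu]\prec n^{-1}. \tag{7}$$

*Proof of Proposition 4.4.* Lemma A.4 gives simplicity. By (5), $J$ has full row rank, which gives the Morse–Bott property near $\theta_*$. By (5) and (7), $\|a\|\le Nn^{-1+o(1)}$ and $\|\chi\|\le n^{-1+o(1)}$. The expansion now follows from (2) and (3).

If Condition 2 fails, Proposition 3.1 gives $w=J^\top a$. Let $\Delta$ be the parameter direction equal to $\beta$ in the readout and zero elsewhere. Scaling $\beta$ scales the hidden blocks of $\nabla g$ and fixes its readout block. Hence $\langle w,\Delta\rangle$ is the squared norm of the hidden blocks of $\nabla g$, which is at least $u^\top K^{(L)}u\ge c$. But $\langle J^\top a,\Delta\rangle=\langle a,F\rangle=o(1)$, a contradiction. ∎

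*Proof of Proposition 4.3.* Let $\Lambda=\operatorname{diag}(\ell''_\alpha)$ and $\varphi_\alpha=\langle\nabla f_\alpha,v\rangle$, so that $|\varphi_\alpha|\le C$. Here $H=J^\top\Lambda J$, and Lemma A.4 gives $\lambda=\operatorname{avg}\ell''_\alpha\varphi_\alpha^2\in[c,C]$. This proves the second claim.

We have $v=J^\top u'$ with $u'=\Lambda Jv/\lambda$, and $\sqrt Nu'$ has bounded entries. By Lemma A.1 and (7), both $\nabla^2f_\alpha[v]^2$ and $\nabla^3f_\alpha[v]^3$ are $O(n^{-1+o(1)})$. So $\nabla^4\mathcal L[v]^4=\operatorname{avg}\ell^{(4)}_\alpha\varphi_\alpha^4+o(1)$.

With $g=\langle u',F\rangle$, the chain rule gives

$$T=\operatorname{avg}_\alpha\big(\ell^{(3)}_\alpha\varphi_\alpha^2+\ell''_\alpha\nabla^2f_\alpha[v]^2\big)\nabla f_\alpha+2\lambda\nabla^2g\,\nabla g .$$

Now $T^\top H^\dagger T=\|\Lambda^{-1/2}K^{-1}JT\|^2$, and $K^{-1}\mathbf R(u'\otimes u')=o(1)$ by (5) and (7). Hence $T^\top H^\dagger T=\operatorname{avg}(\ell^{(3)}_\alpha)^2\varphi_\alpha^4/\ell''_\alpha+o(1)$. Substitute in (1). ∎

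### A.6 Proof of Lemma 4.5

Call a unit vector $u$ *admissible* if

$$\|\hat u\|_\infty\le C/\mu\qquad\text{and}\qquad u^\top(\mathbb EK^{(L)})u\ge\mu/2 .$$

W.h.p. every $u$ that arises in the lemma is admissible. The first bound follows from $\lambda u=Ku$ and $\lambda\ge\mu$, and the second from $\|K^{(L)}-\mathbb EK^{(L)}\|_F\prec n^{-1/2}$.

In Steps 1–3, $u$ is a deterministic admissible vector, and all constants are uniform in $u$. Define

$$\varrho_{i\gamma}=\hat u_\gamma\sigma''(z_{i\gamma})\operatorname{avg}_\nu\bar\Theta^i_{\gamma\nu}\hat u_\nu\sigma'(z_{i\nu}),\qquad \xi_{i\alpha}=\operatorname{avg}_\gamma\bar\Theta^i_{\alpha\gamma}\varrho_{i\gamma},$$

$$Y_i=N^{-1/2}\big(\sigma'(z_{i\alpha})\xi_{i\alpha}\big)_\alpha\in\mathbb R^N,\qquad s_{i\alpha}=\sigma''(z_{i\alpha})\xi_{i\alpha}.$$

The scalars $\varrho_{i\gamma},\xi_{i\alpha},s_{i\alpha}$ and the norms $\|Y_i\|$ are bounded by $C$. None of them depends on $\beta$.

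**Step 1: $\operatorname{avg}_{i,\alpha}\mathbb E s_{i\alpha}^2\ge c$.** Put

$$\mathcal E_i=\operatorname{avg}_{\gamma,\nu}\hat u_\gamma\sigma'(z_{i\gamma})\,\bar\Theta^i_{\gamma\nu}\,\hat u_\nu\sigma'(z_{i\nu})\in[0,C].$$

We have $\mathbb E\beta_i^2\le C$ and $\Theta^i\succeq\Sigma^L$. So admissibility and (6) give $\operatorname{avg}_i\mathbb E\,\mathcal E_i\ge c_*$ for a constant $c_*>0$.

Write $b^L_i=\bar b^L_i+\tau t_i$ and set $e(t)=\operatorname{avg}_i\mathbb E[\mathcal E_i\mid t_i=t]$. The variable $z_{i\gamma}-\tau t_i$ is independent of $t_i$ and has bounded second moment. Since $\sigma'(-\infty)=0$, we get $e(t)\to0$ as $t\to-\infty$, uniformly in $n$ and $u$.

There is thus a constant $t_0$ with $e(-t_0)\le c_*/4$ and $\max_{|t|\le t_0}e(t)\ge c_*/2$. The Gaussian density is bounded below on $[-t_0,t_0]$, so $\operatorname{avg}_i\mathbb E|\partial_{t_i}\mathcal E_i|\ge c$.

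Now $\partial_{t_i}\mathcal E_i=2\tau\operatorname{avg}_\gamma\varrho_{i\gamma}$. Since $\bar\Theta^i\succeq\mathbf 1\mathbf 1^\top$,

$$(\operatorname{avg}_\gamma\varrho_{i\gamma})^2\le\operatorname{avg}_\alpha\varrho_{i\alpha}\xi_{i\alpha}\le C\operatorname{avg}_\alpha|\xi_{i\alpha}| .$$

Hence $\operatorname{avg}_{i,\alpha}\mathbb E|\xi_{i\alpha}|\ge c$.

Finally, $z_{i\alpha}$ has bounded density and bounded second moment, and $\sigma''\neq0$ almost everywhere. So $\Pr(|\sigma''(z_{i\alpha})|\le\delta)\to0$ uniformly as $\delta\to0$. As $\xi_{i\alpha}$ is bounded, the claim follows.

**Step 2: if $P$ is a deterministic orthogonal projection of corank $o(\kappa m)$, then $\operatorname{avg}_i\mathbb E\|PY_i\|^2\ge c\kappa$.** Partition the samples into at most $N/m$ groups $\mathcal I$, each of size between $m$ and $2m$. Let $\mathcal G$ be the event that $\Sigma^L_{\alpha\alpha}\le C$ for all $\alpha$ and $\Sigma^L_{\mathcal I}\succeq c\kappa I$ for all groups. It depends only on the layers before $L$, and it holds w.h.p. by Lemma A.3.

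Condition on those layers, assume $\mathcal G$, and fix a neuron $i$, which we drop from the notation. Then $z_\alpha=\bar z_\alpha+\langle h_\alpha,\omega\rangle$. Here $\omega$ is the standardized noise in the neuron's weights and bias, and the $h_\alpha$ have Gram matrix $\tau^2\Sigma^L$.

Within each group, let $(d_\alpha)$ be the basis dual to $(h_\alpha)$ in their span. Its Gram matrix is $\preceq(C/\kappa)I$. Define $Z\in\mathbb R^N$ by

$$Z_\alpha=N^{-1/2}\,\partial^*(s_\alpha d_\alpha).$$

Gradients in this step are taken in $\omega$. By (D) and $\langle d_\alpha,h_\alpha\rangle=1$,

$$\mathbb E_\omega\langle Y,Z\rangle=\operatorname{avg}_\alpha\mathbb E_\omega\big[s_\alpha^2+s_\alpha\sigma'(z_\alpha)\langle d_\alpha,\nabla\xi_\alpha\rangle\big].$$

We have $|\partial\xi_\alpha/\partial z_\gamma|\le C/N$, and $\sum_{\alpha\in\mathcal I}\langle d_\alpha,h_\gamma\rangle^2\le C/\kappa$ for every group and every $\gamma$. Hence

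$$\operatorname{avg}_\alpha\langle d_\alpha,\nabla\xi_\alpha\rangle^2\le C\operatorname{avg}_{\alpha,\gamma}\langle d_\alpha,h_\gamma\rangle^2\le\frac{C}{\kappa m}=o(1).$$

Next, $\|\nabla s_\alpha\|\le C$. So (D) gives, for any $t\in\mathbb R^N$ and any group,

$$\mathbb E_\omega\Big(\sum_{\alpha\in\mathcal I}t_\alpha Z_\alpha\Big)^2\le\frac{C}{\kappa N}\sum_{\alpha\in\mathcal I}t_\alpha^2 .$$

Taking coordinate vectors gives $\mathbb E_\omega\|Z\|^2\le C/\kappa$. Cauchy–Schwarz over the groups gives $\mathbb E_\omega ZZ^\top\preceq CI/(\kappa m)$, and so $\mathbb E_\omega\|(I-P)Z\|^2=o(1)$.

Restore the index $i$, and set $Z_i=0$ outside $\mathcal G$. Step 1 and the bounds above yield $\operatorname{avg}_i\mathbb E\langle PY_i,Z_i\rangle\ge c$. Cauchy–Schwarz proves the claim.

**Step 3: the test vector.** Let $\zeta_i=(\beta_i-\bar\beta_i)/\tau$ and

$$p=n^{-1/2}\sum_i(\zeta_i^3-3\zeta_i)\,Y_i .$$

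The vector $R=\mathbf R(u\otimes u)$ is a cubic polynomial in $\beta$. The coefficient of $\beta_i^3$ in $R_\alpha$ is

$$n^{-3/2}N^{-1/2}\operatorname{avg}_{\gamma,\nu}\hat u_\gamma\hat u_\nu\,\sigma'(z_{i\nu})\sigma'(z_{i\alpha})\Big(\sigma''(z_{i\gamma})\Theta^i_{\gamma\nu}\Theta^i_{\gamma\alpha}+\sigma'(z_{i\gamma})\nabla^2z_{i\gamma}[\nabla z_{i\nu}][\nabla z_{i\alpha}]\Big).$$

By (6), as a vector in $\alpha$ this equals $n^{-3/2}Y_i$ up to an error $\prec n^{-2}$. For polynomials $\Phi$ in $\beta$ we have $\mathbb E_\beta[(\zeta_i^3-3\zeta_i)\Phi]=\tau^3\mathbb E_\beta\,\partial_{\beta_i}^3\Phi$. Therefore, for $P$ as in Step 2,

$$\mathbb E\langle Pp,R\rangle=\frac{6\tau^3}{n}\Big(\operatorname{avg}_i\mathbb E\|PY_i\|^2+O(n^{-1/2+o(1)})\Big)\ge\frac{c\kappa}{n}. \tag{8}$$

**Step 4: concentration, uniformly in $u$ and $\theta$.** The vector $p$ is quadratic in $u$. Explicitly, $p=X^1(u\otimes u)$, where

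$$X^1_{\alpha,(\gamma\nu)}=N^{-3/2}\sqrt n\;\operatorname{avg}_i(\zeta_i^3-3\zeta_i)\,\bar\Theta^i_{\alpha\gamma}\bar\Theta^i_{\gamma\nu}\,\sigma'(z_{i\alpha})\sigma''(z_{i\gamma})\sigma'(z_{i\nu}).$$

The average is a regular scalar of mean zero. Apply Lemma A.2 to the four blocks

$$X^1,\qquad X^2=n(\mathbf R-\mathbb E\mathbf R),\qquad X^3=\sqrt n\,(K-\bar K),\qquad X^4=\sqrt n\,\mathbb E\mathbf R .$$

Let $k=\lceil mn^{-\varepsilon/4}\rceil$, so that $\sqrt n\le k\le n^{3/4}$. Let $\mathcal U$ be the span of the eigenvectors of $\bar K$ with eigenvalue at least $\mu/2$. Its dimension is bounded, because $\operatorname{tr}\bar K\le C$.

Let $P$ project onto the orthogonal complement of the span of the following:

- the top $k$ eigenvectors of $\bar K$;
- the top $k$ eigenvectors of $\bar\Gamma$;
- the space $X^4(\mathcal U\otimes\mathcal U)$.

Its corank is at most $2k+C=o(\kappa m)$, so (8) applies. Also $\|\bar KP\|_{\rm op}\le C/k$ and $\|P\bar\Gamma P\|_{\rm op}\prec1/k$.

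Since $K$ is quadratic in $\beta$ and $X^4$ is deterministic, $\mathbb E\,X^{1\top}PX^j=0$ for $j=3,4$. Lemma A.2 gives

$$\|X^{1\top}PX^2-\mathbb E X^{1\top}PX^2\|_F,\quad \|X^{1\top}PX^3\|_F,\quad \|X^{1\top}PX^4\|_F\ \prec\ n^{-1/4}. \tag{9}$$

These bounds do not involve $u$.

**Step 5: conclusion.** Work on the event where (3), (9), the bound on $\|X^1\|_F$ and admissibility all hold, with losses $n^{o(1)}$. Let $\theta_*$ and $u$ be as in the lemma, and let $\bar u$ be the projection of $u$ onto $\mathcal U$. From $(\lambda I-\bar K)u=(K-\bar K)u$ and $\lambda\ge\mu$ we get $\|u-\bar u\|\le n^{-1/2+o(1)}$.

Since $PX^4(\bar u\otimes\bar u)=0$,

$$\langle Pp,R\rangle=\frac1n(u\otimes u)^\top X^{1\top}PX^2(u\otimes u)+\frac1{\sqrt n}(u\otimes u)^\top X^{1\top}PX^4(u\otimes u-\bar u\otimes\bar u).$$

By (8), the quadratic form of the deterministic matrix $\mathbb EX^{1\top}PX^2$ is at least $c\kappa$ at $u\otimes u$, for every admissible $u$. With (9) this gives

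$$\langle Pp,R\rangle\ge c\kappa/n-n^{-5/4+o(1)}\ge n^{-1-o(1)} .$$

On the other hand,

$$\|KPp\|\le\|\bar KP\|_{\rm op}\|p\|+n^{-1/2}\|X^{1\top}PX^3\|_F\le n^{o(1)}\big(k^{-1}+n^{-3/4}\big)\le\frac{n^{o(1)}}{k}.$$

Since $R\in\operatorname{range}J=\operatorname{range}K$, we have $R=Ka$. Thus $\langle Pp,R\rangle\le\|KPp\|\,\|a\|$, and $\|a\|\ge kn^{-1-o(1)}$. ∎

### A.7 Proofs of Theorem 4.6 and its corollaries

*Proof of Theorem 4.6.* We may assume $\varepsilon\le1/4$. We have $\mu\le\lambda\le C$. By (2) and (3),

$$\frac{c_1}{2\eta}\ge\frac12\|a\|^2-\frac34\|\chi\|^2-\frac{|Q|}{3\lambda}\ge\frac12\|a\|^2-n^{-1+o(1)} .$$

Lemma 4.5 gives $\|a\|^2\ge m^2n^{-2-\varepsilon/2-o(1)}\ge n^{-1+3\varepsilon/2-o(1)}$. The first term therefore dominates, and $c_1\ge n^{-\varepsilon}m^2/n^2$ for large $n$. The claims about the standard setting are Lemma A.4. ∎

*Proof of Corollary 4.7.* The marginal law of $\theta_*$ is $\mathcal N(0,I)$. Apply the theorem with $\theta_0=\theta_*$. ∎

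*Proof of Corollary 4.8.* Centering only shifts the labels. By Theorem 4.6 and Proposition 4.4, it suffices to prove convergence to zero loss within the ball of radius $B=B_0\log^2n$.

Let $J_0,K_0$ be the values at $\theta_0$, let $s^2=\lambda_{\min}(K_0)$, and write $\|r\|_*=\|K_0^{-1/2}r\|$. By (3) and (5), w.h.p. $\|J-J_0\|_{\rm op}\le\rho s$ on $\mathcal B$, where $\rho=n^{-\varepsilon/4}$.

Let $r_t$ be the residual divided by $\sqrt N$, so that $\|r_0\|_*\le B_0$. Let $\Delta_t=-\eta_0J_t^\top r_t$ be the step. While the steps stay in $\mathcal B$, we have $r_{t+1}=r_t+\tilde J_t\Delta_t$, where $\tilde J_t$ is the average of $J$ along the step. Moreover,

$$\|J_t^\top r_t\|\ge\tfrac12\|J_0^\top r_t\|\ge\tfrac12\max\big(s\|r_t\|,\ \|r_t\|^2/\|r_t\|_*\big). \tag{10}$$

The identity

$$r_{t+1}=(I-\eta_0K_0)r_t-\eta_0J_0(J_t-J_0)^\top r_t+(\tilde J_t-J_0)\Delta_t$$

gives $\|r_{t+1}\|_*\le\|r_t\|_*+3\rho\|\Delta_t\|$. Expanding $\|r_t+\tilde J_t\Delta_t\|^2$ gives

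$$\|r_t\|^2-\|r_{t+1}\|^2\ge\big(2-8\rho-(1+\rho)^2(2-\varepsilon)\big)\frac{\|\Delta_t\|^2}{\eta_0}\ge\frac\varepsilon2\|\Delta_t\|\,\|J_t^\top r_t\| .$$

As long as $\|r_t\|_*\le2B_0$, combining this with (10) yields

$$\|\Delta_t\|\le\frac8\varepsilon\min\Big(\frac1s,\frac{2B_0}{\|r_t\|}\Big)\big(\|r_t\|-\|r_{t+1}\|\big).$$

Since $\|r_0\|\le CB_0$, the total path length is at most

$$\frac8\varepsilon\int_0^{\|r_0\|}\min\Big(\frac1s,\frac{2B_0}{x}\Big)\,dx\le CB_0\log n .$$

The next step has length at most $CB_0$, so it also stays in $\mathcal B$. Also $\|r_{t+1}\|_*\le B_0(1+C\rho\log n)\le2B_0$. By induction these bounds hold for all $t$. The steps are summable, so the iterates converge, and (10) gives $r_t\to0$. ∎

### A.8 Proof of Theorem 5.1

**The kernel.** A direct computation gives $\bar K=(k_0\mathbf 1\mathbf 1^\top+k_1I)/N$. Here $k_0>0$, and $k_1\ge\mathbb E\sigma'^2>0$ by Jensen's inequality. Put $u_0=\mathbf 1/\sqrt N$ and $P=I-u_0u_0^\top$. By (3), $\lambda=k_0+o(1)$ and, up to sign, $\|u-u_0\|\le n^{-1/2+o(1)}$.

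**The quartic term.** For one neuron write $\sigma_\alpha=\sigma(b+\omega_\alpha)$ and $\psi=\operatorname{avg}_\alpha\sigma_\alpha$, with gradients taken in $(b,\omega_1,\dots,\omega_N)$. Differentiating $\beta\psi$ gives

$$q(u_0)=\mathbb E\big[3\beta^2\psi\,\nabla^2\psi[\nabla\psi]^2+\beta^4\nabla^3\psi[\nabla\psi]^3\big].$$

The derivative of $b+\omega_\alpha$ along $\nabla\psi$ is $\operatorname{avg}_\gamma\sigma'_\gamma+\sigma'_\alpha/N$, which tends to $\bar\sigma'(b)$ in every $L^p$. The law of large numbers therefore gives $q(u_0)\to3q_0$. By (3), $q(u)-q(u_0)=o(1)$.

By Proposition 4.4, it remains to compute $\|a\|^2$. This is $o(1/n)$ if $N\le n^{1/4}$, so assume $N\ge n^{1/4}$.

**The sensitivity term.** Let $R_0=\mathbf R(u_0\otimes u_0)$. Then $R_{0,\alpha}=N^{-1/2}n^{-3/2}\sum_i\Upsilon_{i\alpha}$, where the vectors $\Upsilon_i$ are independent copies of the centered vector

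$$\Upsilon_\alpha=\beta\sigma_\alpha\|\nabla\psi\|^2+\beta\psi\langle\nabla\psi,\nabla\sigma_\alpha\rangle+\beta^3\nabla^2\psi[\nabla\psi][\nabla\sigma_\alpha].$$

Up to $o(1)$ in $L^2$, this equals $\beta\bar\sigma'^2\sigma_\alpha+\beta\bar\sigma'(\bar\sigma+\beta^2\bar\sigma'')\sigma'_\alpha$. Hence

$$n^2\,\mathbb E\|PR_0\|^2=\mathbb E\operatorname{avg}_\alpha\big(\Upsilon_\alpha-\operatorname{avg}_\gamma\Upsilon_\gamma\big)^2\to k_2 .$$

Apply Lemma A.2 to $X=n\mathbf R$. The matrix $\bar\Gamma$ constructed there is invariant under permutations of the samples, so $\|P\bar\Gamma P\|_{\rm op}\prec1/N$. Thus $n^2\|PR_0\|^2=k_2+o(1)$ on $\mathcal B$ w.h.p.

The matrix $K(\theta_0)$ is a sum of independent contributions from the neurons. After truncating the Gaussians at $\log n$, each has norm at most $C\log^2n/n$. By (C) and (3), $K$ lies between $(1\pm Cn^{-\varepsilon/3})\bar K$ on $\mathcal B$ w.h.p. Consequently,

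$$\|K^{-1}-(N/k_1)P\|_{\rm op}\le CNn^{-\varepsilon/3}+C .$$

With (7) this gives $a=(N/k_1)PR_0+o(N/n)$. So $\|a\|^2=(k_2/k_1^2+o(1))N^2/n^2$, which proves the expansion.

**Signs.** The function $\bar\sigma$ is real analytic and not affine, so $\bar\sigma'\bar\sigma''\ne0$ for almost every $b$. If, for such a $b$, the conditional variance defining $k_2$ vanished at two nonzero values of $\beta^2$, then $\sigma'$ would be constant. Hence $k_2>0$.

For softplus we have $\sigma>\sigma'>0$, $\sigma''>0$ and $|\sigma'''|\le\sigma''$. Gaussian smoothing preserves these inequalities. So $\bar\sigma\bar\sigma''+\bar\sigma'\bar\sigma'''>0$, and $q_0>0$.

For tanh, integration by parts gives

$$q_0=\mathbb E\big[\bar\sigma\bar\sigma''\bar\sigma'^2+b\,\bar\sigma''\bar\sigma'^3-3\bar\sigma''^2\bar\sigma'^2\big].$$

Gaussian smoothing of an odd function that has one sign on $(0,\infty)$ preserves that sign. Thus $\bar\sigma(b)$ has the sign of $b$, and $\bar\sigma''(b)$ has the opposite sign. Since $\bar\sigma'>0$, all three terms are negative for $b\neq0$, and $q_0<0$. ∎
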